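\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,parskip,url}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\X}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\se}{\mathsf e}
\newcommand{\sn}{\mathsf n}
\newcommand{\su}{\mathsf u}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}

\title{Step Size Adaptation Can Tune the\\ No-U-Turn Sampler into Resonance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Started in the concentration region of the canonical Gaussian measure on $\mathbb R^d$, the No-U-Turn Sampler (NUTS) with a suitable step size mixes in $d^{1/4}$ gradient evaluations, up to logarithms. We show that this bound does not extend to the step size that NUTS chooses for itself. We take the U-turn test and acceptance statistic of Hoffman and Gelman, Multinoulli index selection, an orbit length cap of at least $d$, and dual averaging clipped to $[1/d,1]$ with any target in $[0.6,1)$. In the limit of long warm-up, the expected cost of a \emph{single} stationary transition is of exact order $d^{1/4}$, $d^{1/2}$ and $d^{3/4}$ on three explicit sets of dimensions, each of positive logarithmic density. It is at least of order $d^{1/2}$ on a set of logarithmic density greater than $1/6$. The cause is an abrupt drop of the acceptance statistic at resonant step sizes, which attracts the adaptation. For the revised U-turn test and statistic of Stan, with target $0.8$, we construct a Gaussian with three fixed variances for which the cost is again at least of order $d^{1/2}$ on a set of dimensions of positive logarithmic density.
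\end{abstract}

\section{Introduction}

A stochastic approximation scheme for the equation $A(h)=a$, with $A$ decreasing, seeks the point where $A-a$ changes sign. If $A$ drops abruptly somewhere, a whole interval of targets $a$ leads to the location of the drop, however narrow the drop is. This paper shows that the step size adaptation of the No-U-Turn Sampler (NUTS) is in this situation, and that the drops lie at step sizes where the sampler is polynomially inefficient.

Hoffman and Gelman \cite{HG} gave NUTS two tuning mechanisms. The path length is found by doubling a leapfrog orbit until it makes a U-turn. The step size $h$ is found during a warm-up phase by dual averaging \cite{Nesterov}, which steers an acceptance statistic to a prescribed value.

The quantitative theory concerns the first mechanism. For the canonical Gaussian measure $\gamma$ on $\mathbb R^d$, Bou-Rabee and Oberd\"orster \cite{BO} obtained mixing from the concentration region in $\widetilde O(d^{1/4})$ gradient evaluations. Their analysis has been extended to two-scale Gaussians \cite{Ob}, to biased progressive index selection \cite{Gr}, and to a class of strongly log-concave targets \cite{Ba}. These mixing bounds take the step size as given. They assume that the orbit lengths $h(2^k-1)$ keep a distance from the zeros of the mean U-turn diagnostic. For $\gamma$, this excludes the \emph{resonant} step sizes, for which $h(2^k-1)$ is within $\widetilde O(d^{-1/2})$ of $\pi$.

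It is known that NUTS can miss U-turns and loop at particular step sizes. This is discussed and simulated in \cite{BO}. It had also been reported on the Stan forums \cite{Forum}, where it led to additional U-turn tests. But the resonant step sizes form a vanishing fraction of all step sizes. One might therefore expect the $d^{1/4}$ bound to hold for the self-tuned sampler in almost every dimension.

We prove that it does not. In more than one sixth of all dimensions, counted logarithmically, a long warm-up with the original rules of \cite{HG} ends inside a resonance. We locate the tuned step size within the resonance precisely enough to compute how long the sampler then loops. We also show that the mechanism survives the later changes to the U-turn test and the acceptance statistic, though on an anisotropic Gaussian. We know of no earlier result that determines the cost of NUTS at its adapted step size.

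\subsection{The Self-Tuned No-U-Turn Sampler}\label{sec:def}

All targets in this paper are Gaussian measures $\mu\propto e^{-U}$ with
\begin{equation}\label{eq:target}
U(x)=\tfrac12\sum_{i=1}^r\omega_i^2|x^i|^2,\qquad x^i\in\mathbb R^{d_i},\quad 0<\omega_i\le\omega_1=1,\quad 3\le d_i\le d_1,\quad r\le3,
\end{equation}
and $d=\sum_i d_i$. The case $r=1$ is $\mu=\gamma$. A transition from $x$ draws $v\sim\gamma$. We write $(x_j,v_j)$, $j\in\mathbb Z$, for the leapfrog iterates of $(x,v)$ with step size $h\le1$. The energy errors are $\Delta_j=H(x_j,v_j)-H(x,v)$, where $H(x,v)=U(x)+|v|^2/2$.

\paragraph{Orbit and index selection.}
An \emph{orbit of level $k$} is a set of $2^k$ consecutive integers. Its \emph{sub-orbits} are the orbit itself and the orbits obtained from it by repeated halving. Starting from $I=\{0\}$, NUTS repeats the following steps.
\begin{itemize}
\item Choose, with equal probability, one of the two orbits $I'$ adjacent to $I$ and of the same level. Compute its states one by one, moving away from $I$.
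\item As soon as a completed sub-orbit of $I'$ has the U-turn property, stop and return $I$.
\item Otherwise replace $I$ by $I\cup I'$. Return it if it has the U-turn property or level $k_{\max}$.
\end{itemize}
The next state is $x_j$, where $j\in I$ is drawn with probability proportional to $e^{-\Delta_j}$. This is the Multinoulli index selection used in \cite{BO}. The \emph{cost} $\cN$ of the transition is the number of leapfrog steps computed, each of which takes one gradient evaluation.

\paragraph{U-turn property and acceptance statistic.}
Each transition also reports the statistic
\[
\alpha=|B|^{-1}\sum_{j\in B}\min(1,e^{-\Delta_j}).
\]
We consider two ways of specifying the U-turn property and the set $B$. Orbits of level $0$ never have the U-turn property.

\emph{Original rules} \cite[Algorithm 6]{HG}. An orbit with endpoints $j_-<j_+$ has the U-turn property if one of the two numbers $v_{j_\pm}\cdot(x_{j_+}-x_{j_-})$ is negative. The set $B$ consists of the indices computed in the last doubling. The resulting Markov kernel is exactly that of \cite{BO}. We use these rules only for $\mu=\gamma$.

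\emph{Revised rules} (Stan; see \cite{Bet,Forum}). Let $I$ have left half $I'$ and right half $I''$. It has the U-turn property if, for one of the intervals $J=I$, $I'\cup\{\min I''\}$, $\{\max I'\}\cup I''$, with endpoints $j_\pm$, one of the two numbers $v_{j_\pm}\cdot\sum_{j\in J}v_j$ is not positive. The set $B$ consists of all computed indices other than $0$.

We call these inner products \emph{tests}. Under either set of rules, the probability of returning a given leapfrog orbit is the same from each of its points. Hence the transition kernel $P_h$ leaves $\mu$ invariant \cite{HG,Du,GIST}.

\paragraph{Dual averaging.}
Fix a target $a$ and constants $y_\circ\in\mathbb R$, $\gamma_0>0$, $n_0\ge0$ and $\kappa_0\in(1/2,1]$. Start from any $h_0\in[1/d,1]$ and any point $X_0$ of
\[
\X=\{x\in\mathbb R^d: x^i\ne0\text{ for all }i\}.
\]
The $n$-th transition uses the step size $h_{n-1}$ and produces $X_n$ and $\alpha_n$. Then one sets
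\begin{equation}\label{eq:DA}
y_n=y_\circ+b_n\sum_{l=1}^n(\alpha_l-a),\qquad b_n=\frac{\sqrt n}{\gamma_0(n+n_0)},\qquad h_n=\min\bigl(1,\max(1/d,e^{y_n})\bigr),
\end{equation}
and $\log\hat h_n=n^{-\kappa_0}\log h_n+(1-n^{-\kappa_0})\log\hat h_{n-1}$. After a warm-up of length $n$, sampling proceeds with the step size $\hat h_n$. Apart from the clipping to $[1/d,1]$, this is the scheme of \cite{HG}.

Let $A(h)$ be the mean of $\alpha$ for a transition from $x\sim\mu$. With $h$ ranging over $[1/d,1]$, put
\[
h_-=\inf\{h:A(h)\le a+1/d\},\qquad h_+=\sup\{h:A(h)\ge a-1/d\}.
\]
The \emph{tuned interval} is $\cT_d=[h_--2/d,\,h_++2/d]$. It contains every solution of $A(h)=a$ in $[1/d,1]$.

\subsection{Main Results: Cost of Self-Tuned NUTS}

Let $\rho(y)$ be the standard normal probability of $[-y,y]$, and let $W$ be the average of two independent uniform variables on $[0,1]$. Let $G$ be a standard normal vector in $\mathbb R^2$ and let $\su,\su'$ be uniform on the unit circle, all independent. Fix a unit vector $\sn$ and write $\sigma(\su)=\sgn(\su\cdot\sn)$. For $\lambda>0$, $T\in[\pi,2\pi]$ and $s\in[0,\infty]$ define
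\begin{align}
\cA(\lambda,T)&=1-\E\,\rho\bigl(\lambda|\sin(TW)|\bigr),\label{eq:cA}\\
F(\lambda,s)&=\cA(\lambda,\pi)+e^{-\lambda^2/2}\,\E\Bigl[\ind_{\{|G\cdot\sn|\le s\}}\,\sigma(\su)\sigma(\su')\min\bigl(e^{-\lambda G\cdot\su},e^{-\lambda G\cdot\su'}\bigr)\Bigr].\label{eq:F}
\end{align}
We will see that $F(\lambda,\cdot)$ increases strictly from $\cA(\lambda,\pi)$ to $\cA(\lambda,2\pi)$. Since $\cA$ decreases strictly from $1$ to $0$ in $\lambda$, the equations
\[
\cA(\lambda_-,\pi)=a=\cA(\lambda_+,2\pi)
\]
define two numbers $\lambda_\pm$. Let $k_d$ be the integer for which
\[
\Lambda_d=\frac{\pi^2\sqrt d}{8\cdot4^{k_d}}\in[\lambda_-,4\lambda_-).
\]
The set of $d$ with $\Lambda_d$ in a subinterval $[\lambda',\lambda'']$ has logarithmic density $\log_4(\lambda''/\lambda')$. Here the logarithmic density of a set $\mathcal D$ is $\lim_{N\to\infty}(\log N)^{-1}\sum_{d\in\mathcal D,\,d\le N}1/d$.

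\begin{theorem}[Main Result]\label{thm:main}
Consider NUTS for $\gamma$ with the original rules. Let $a\in[0.6,1)$ and assume $d^{-1/4}2^{k_{\max}}\to\infty$. Then $4/\pi\le\lambda_+/\lambda_-<4$, and the open sets
\begin{align*}
\mathcal L_{3/4}&=\{\lambda\in(\lambda_-,\lambda_+):F(\lambda,2\lambda/\pi)>a\},\\
\mathcal L_{1/2}&=\{\lambda\in(\lambda_-,\lambda_+):F(\lambda,2\lambda/\pi)<a\},\qquad \mathcal L_{1/4}=(\lambda_+,4\lambda_-)
\end{align*}
are nonempty. Moreover:
\begin{itemize}
\item[(i)] For all large $d$, almost surely $\hat h_n\in\cT_d$ for all large $n$.
\item[(ii)] Let $p\in\{1/4,1/2,3/4\}$ and let $K\subset\mathcal L_p$ be compact. There are $c,C>0$ such that, for all large $d$ with $\Lambda_d\in K$ and all $h\in\cT_d$,
\[
\Pb\bigl(\cN\ge c\min(d^p,2^{k_{\max}})\bigr)\ge c\qquad\text{and}\qquad \cN\le C\min(d^p,2^{k_{\max}})\ \text{ a.s.}
\]
This holds for a transition from $x\sim\gamma$, and from every $x$ with $||x|^2-d|\le\sqrt d$.
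\item[(iii)] The lower bound in (ii) holds with $p=1/2$ for every compact $K\subset(\lambda_-,\lambda_+)$.
\end{itemize}
\end{theorem}

\begin{remark}[Comparison with the mixing time guarantee]
Suppose $2^{k_{\max}}\ge d$. Since $\log_4(4/\pi)>0.174$, one self-tuned transition has expected cost at least $c\,d^{1/2}$ on a set of dimensions of logarithmic density greater than $1/6$. On a smaller set of positive logarithmic density the cost is of order $d^{3/4}$. By contrast, \cite{BO} bounds the cost of an entire run by $\widetilde O(d^{1/4})$. There is no contradiction: we show that in these dimensions $h(2^{k_d}-1)=\pi+O(d^{-1/2})$ on $\cT_d$, which their hypothesis excludes.

For the value $a=0.6$ recommended in \cite{HG}, numerical evaluation gives $\lambda_-\approx0.65$ and $\lambda_+\approx0.85$. The affected large dimensions are then roughly those between $0.28\cdot16^k$ and $0.47\cdot16^k$. These values are not used in the proofs.
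\end{remark}

The revised rules were designed to prevent missed U-turns, and they average the statistic over a different set. The next theorem shows that they do not remove the effect. Its target $a=0.8$ is the default in Stan.

\begin{theorem}\label{thm:revised}
Consider NUTS with the revised rules. Let $a=0.8$ and assume $d^{-1/4}2^{k_{\max}}\to\infty$. There are constants $\omega\in(0,1/2)$ and $c>0$, and a set $\mathcal D$ of positive logarithmic density, with the following property. Let $\mu$ be given by \eqref{eq:target} with
\[
(\omega_1,\omega_2,\omega_3)=(1,\omega,2\omega),\qquad d_2=\lfloor d/33\rfloor,\quad d_3=2d_2,\quad d_1=d-3d_2 .
\]
For all large $d\in\mathcal D$, almost surely $\hat h_n\in\cT_d$ for all large $n$. For every $h\in\cT_d$, a transition from $x\sim\mu$ satisfies
\[
\Pb\bigl(\cN\ge c\min(d^{1/2},2^{k_{\max}})\bigr)\ge c .
\]
With the smaller step size $0.9h$, one has $\cN=O(d^{1/4})$ with probability tending to one.
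\end{theorem}

\subsection{Discussion of the Theorems}

\paragraph{Why the statistic drops.}
For $\gamma$, the energy error is periodic along an orbit, with period close to $\pi$. If $h(2^k-1)$ is slightly above $\pi$, the doubling stops at level $k$. The last doubling then covers the half of the period that does not contain the starting point, where the error tends to be larger. If $h(2^k-1)$ is slightly below $\pi$, the last doubling covers whole periods. So $A$ falls by an amount of order one while $h(2^k-1)$ changes by $O(d^{-1/2})$. The function $F$ is the profile of this fall. The target $a$ lies inside the fall exactly when $\Lambda_d\in(\lambda_-,\lambda_+)$.

\paragraph{Why there are three exponents.}
Inside the fall, the orbit of level $k$ is short of a half turn by an angle of order $d^{-1/2}$. With positive probability it passes the tests, and the next orbit then overshoots a full turn. Each further doubling doubles the deficit. After $k+1$ more doublings the deficit is of order $d^{-1/4}$, which is the order of one leapfrog step. If it exceeds one step, NUTS stops at level $2k+1$. If it is less than one step, NUTS continues to level $3k+1$.

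\paragraph{Scope.}
The warm-up length tends to infinity before the dimension does. As in \cite{BO}, there is no divergence check and no adaptation of the mass matrix. The interval $\cT_d$ and the cost $\cN$ do not depend on the index selection. The cost bounds therefore also apply to biased progressive sampling, and to any tuning method that solves $A(h)=a$ in $[1/d,1]$. Convergence of dual averaging is proved for Multinoulli selection only.

\subsection{Open Problems}

Our convergence proof gives no rate, and a short warm-up need not resolve a window of width $d^{-1/2}$.

\begin{problem}
How long must the warm-up be, in terms of $d$, for the exponents $1/2$ and $3/4$ to appear?
\end{problem}

The example in Theorem~\ref{thm:revised} has a condition number that is independent of $d$ but large.

\begin{problem}
What is the smallest condition number for which the conclusion of Theorem~\ref{thm:revised} can hold?
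\end{problem}

\subsection{Paper Outline}

Section~\ref{sec:orbits} collects exact formulas for the tests and the energy error. Section~\ref{sec:DA} proves convergence of dual averaging in a fixed dimension. Section~\ref{sec:res} analyzes the statistic and the orbit selection near a resonance. Section~\ref{sec:proofs} proves the two theorems.

\section{Leapfrog orbits in Gaussian targets}\label{sec:orbits}

\subsection{U-turn property}

Put $\theta_i=2\arcsin(\omega_ih/2)\le\pi/3$, $c_i=\cos(\theta_i/2)$ and $\xi_i(t)=\cos(t)\,\omega_ix^i+\sin(t)\,v^i/c_i$. The leapfrog recursion has the well-known solution
\begin{equation}\label{eq:flow}
\omega_ix^i_j=\xi_i(j\theta_i),\qquad v^i_j=c_i\,\dot\xi_i(j\theta_i).
\end{equation}
Write $\se(t)=(\cos t,\sin t)$ and
\[
S_i=\tfrac12\bigl(|\omega_ix^i|^2+|v^i/c_i|^2\bigr),\qquad
Z_i=\Bigl(\tfrac12\bigl(|\omega_ix^i|^2-|v^i/c_i|^2\bigr),\ \omega_ix^i\cdot v^i/c_i\Bigr)\in\mathbb R^2 .
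\]
Expanding the products gives
\begin{equation}\label{eq:id}
|\xi_i(t)|^2=S_i+Z_i\cdot\se(2t),\qquad \dot\xi_i(s)\cdot\dot\xi_i(t)=S_i\cos(s-t)-Z_i\cdot\se(s+t).
\end{equation}
We usually omit the subscript $i=1$.

Consider an interval $J$ of $n\ge2$ indices, with endpoints $j_\pm$ and midpoint $j_0$. For $\mu=\gamma$ and $u=(n-1)\theta$ we have $x_{j_+}-x_{j_-}=2\sin(u/2)\,\dot\xi(j_0\theta)$. The original tests therefore equal
\begin{equation}\label{eq:testO}
2c_1\sin(u/2)\;\dot\xi(j_\pm\theta)\cdot\dot\xi(j_0\theta)
=2c_1\sin(u/2)\bigl[S\cos(u/2)-Z\cdot\se(2j_0\theta\pm u/2)\bigr].
\end{equation}
Summing \eqref{eq:flow} over $J$ shows that the revised tests, multiplied by $h$, equal
\begin{equation}\label{eq:testR}
\sum_i\frac{2c_i^2}{\omega_i}\,\sin(n\theta_i/2)\;\dot\xi_i(j_\pm\theta_i)\cdot\dot\xi_i(j_0\theta_i).
\end{equation}

\begin{lemma}\label{lem:uturn}
Consider $\gamma$ with the original rules, and put $u_k=(2^k-1)\theta$.
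\begin{itemize}
\item[(i)] If $\sin u_k<0$ and $x,v$ are linearly independent, every orbit of level $k$ has the U-turn property.
\item[(ii)] If $\sin u_k>0$ and $|Z|<S|\cos(u_k/2)|$, no orbit of level $k$ has it.
\end{itemize}
\end{lemma}

\begin{proof}
The two tests \eqref{eq:testO} add up to $2c_1\sin(u_k)\,|\dot\xi(j_0\theta)|^2$, which gives (i). In (ii), both brackets have the sign of $\cos(u_k/2)$, so both tests have the sign of $\sin u_k$.
\end{proof}

We also use three facts about orbit selection, valid under both sets of rules.
\begin{itemize}
\item[(O1)] If every orbit of level $k$ has the U-turn property, then $\cN\le2^k-1$.
\item[(O2)] Suppose $k\le k_{\max}$ and no orbit of level less than $k$ has the U-turn property. Then the procedure reaches the orbit $I_k$ of level $k$ determined by its first $k$ choices of direction. Any further states are computed in complete blocks of $2^k$ consecutive indices. The orbit $I_k$ is uniform among the orbits of level $k$ containing $0$, and independent of $(x,v)$.
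\item[(O3)] At least half of the indices $j\in B$ satisfy $|\sin(j\theta)|\ge\sin(\theta/2)$.
\end{itemize}
The first two follow from the definition. For the third, (O2) with $k=1$ shows that $B$ is a disjoint union of pairs of consecutive integers and possibly one of $\pm1$. The inequality holds for $j=\pm1$ and for at least one member of each pair.

\subsection{Energy error}

Put $\|x\|^2=\sum_i\omega_i^4|x^i|^2$, $\lambda_i=\omega_i^2h^2\sqrt{d_i}/8$ and $\zeta_i=Z_i/\sqrt{d_i}$. Since $|\xi_i|^2+|\dot\xi_i|^2$ is constant and $1-c_i^2=\omega_i^2h^2/4$,
\begin{equation}\label{eq:energy}
\Delta_j=\frac{h^2}8\bigl(\|x_j\|^2-\|x\|^2\bigr)=\sum_i\lambda_i\,\zeta_i\cdot\bigl(\se(2j\theta_i)-\se(0)\bigr).
\end{equation}
Moreover,
\begin{equation}\label{eq:zeta}
\zeta_i=G_i-\lambda_i\frac{|v^i|^2}{c_i^2d_i}\,\se(0),\qquad
G_i=d_i^{-1/2}\Bigl(\tfrac12\bigl(|\omega_ix^i|^2-|v^i|^2\bigr),\ \omega_ix^i\cdot v^i/c_i\Bigr).
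\end{equation}
For $x\sim\mu$ we have $\E|G_i|^2\le7/3$. If all $d_i\to\infty$ and $\lambda_i\to\ell_i<\infty$, the central limit theorem gives
\begin{equation}\label{eq:clt}
\bigl((S_i-d_i)/\sqrt{d_i},\ \zeta_i\bigr)\ \Longrightarrow\ \mathrm N\bigl((\ell_i,-\ell_i\se(0)),\,\mathrm{Id}_3\bigr),\quad\text{independently over }i.
\end{equation}

The next lemma confines the tuned interval to step sizes of order $d^{-1/4}$. Recall that $\lambda=h^2\sqrt{d_1}/8$.

\begin{lemma}\label{lem:extreme}
There are absolute constants $C$ and $\bar\lambda$ with the following properties. Always $1-A(h)\le C\lambda(1+\lambda)$. Along any sequence with $\lambda\ge\bar\lambda$, all $d_i\to\infty$ and $d^{-1/4}2^{k_{\max}}\to\infty$, we have $\limsup A(h)\le0.55$.
\end{lemma}

\begin{proof}
The first claim follows from $1-A\le\E\sup_j|\Delta_j|$, from \eqref{eq:energy} and \eqref{eq:zeta}, and from $\lambda_i\le\lambda$. The same formulas give
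\[
\Delta_j\ge2\lambda^2\,\frac{|v^1|^2}{d_1}\sin^2(j\theta)-2\lambda\sum_i|G_i| .
\]
Fix $\eta>0$, and consider the supremum of $\min(1,e^{-\Delta_j})$ over all $j$ with $|\sin(j\theta)|\ge\eta$. Its mean is at most $0.05$ once $d$ is large and $\lambda$ exceeds a threshold depending only on $\eta$. Let $\bar\lambda$ be the threshold for $\eta=0.1$.

Pass to a subsequence along which $h$ converges. If the limit is positive, then $\lambda\to\infty$ and the claim follows from (O3). If $h\to0$, then $|Z_i|/S_i\to0$ in probability. By \eqref{eq:id}--\eqref{eq:testR},
\begin{equation}\label{eq:short}
\text{with probability tending to one, all tests with $n\theta\le2$ are positive.}
\end{equation}
On this event $B$ is, up to the index $0$, an interval of at least $1/\theta$ integers. At least half of them satisfy $|\sin(j\theta)|\ge0.1$.
\end{proof}

\section{Convergence of dual averaging}\label{sec:DA}

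In this section the target and $k_{\max}\ge1$ are fixed, and constants may depend on them.

\begin{theorem}\label{thm:DA}
Consider $\gamma$ with the original rules, or a target \eqref{eq:target} with the revised rules. Let $a\in(1/2,1)$ and $1/d<\ell_-\le\ell_+<1$, and assume
\[
\inf_{[1/d,\ell_-]}A\ >\ a\ >\ \sup_{[\ell_+,1]}A .
\]
Then almost surely all limit points of $(h_n)$ and $(\hat h_n)$ lie in $[\ell_-,\ell_+]$.
\end{theorem}

The proof uses an approximate solution of the Poisson equation, as is usual for stochastic approximation with Markovian noise \cite{BMP}. The additional difficulty is that $P_h$ can be discontinuous in $h$. For example, \eqref{eq:testO} vanishes identically when $u\in2\pi\mathbb Z$. We must show that the adaptation is not trapped at such a step size.

Put $V(x)=\|x\|+\sum_i\log^+(1/|x^i|)$. This function has compact sublevel sets in $\X$.

\begin{lemma}\label{lem:stab}
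Let $(X,\alpha)$ be the outcome of a transition from $x\in\X$. The following hold uniformly in $h\in[1/d,1]$.
\begin{itemize}
\item[(i)] For each $R$, if $\|x\|\le R$, the law of $X$ dominates a fixed positive multiple of Lebesgue measure on the unit ball.
\item[(ii)] The variable $(V(X)-V(x))^+$ has exponential tails, uniformly in $x$.
\item[(iii)] For each $M$ there are $M'$ and a compact $K\subset\X$ with $\E\max(V(X)-V(x),-M')\le-M$ for $x\notin K$.
\item[(iv)] For $\eta>0$ and $x$ in a compact subset of $\X$, the events $\{X=x,\ \alpha\le1/2+\eta\}$ and $\{X=x,\ \alpha\ge1-\eta\}$ have probabilities bounded below.
\end{itemize}
\end{lemma}

\begin{proof}
The returned orbit contains the index $\iota\in\{\pm1\}$ of the first leapfrog step, and $x^i_\iota=(1-\omega_i^2h^2/2)x^i+\iota hv^i$. For bounded $x$ and $v$, each index of the orbit is selected with probability bounded below. This gives (i).

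We have $\|x_\iota\|\le q\|x\|+\|v\|$ for a constant $q<1$. By \eqref{eq:energy}, given $v$ and the orbit, the event $\|X\|>\|x_\iota\|+t$ has probability at most $2^{k_{\max}}e^{-h^2t^2/8}$. By \eqref{eq:flow}, $|X^i|$ is at least $\min(|x^i|,1)$ times the least singular value of the matrix with columns $x^i/|x^i|$ and $v^i$. That singular value is at least $|v^i_\perp|/(1+|v^i|^2)^{1/2}$, where $v^i_\perp$ is the part of $v^i$ orthogonal to $x^i$. Hence
\[
V(X)-V(x)\le\Gamma-(1-q)\|x\|,
\]
where $\Gamma\ge0$ has uniformly exponential tails. This gives (ii).

For (iii), choose $R$ with $(1-q)R\ge M+\sup\E\Gamma$. The claim then holds for $\|x\|\ge R$ and any $M'\ge(1-q)R$. For $\|x\|\le R$, (i) gives $\Pb(V(X)\le V_0)\ge p_0$ with constants $V_0,p_0>0$. If also $V(x)>V_0+M'$, the expectation in (iii) is at most $\E\Gamma-p_0M'$. Take $M'$ large and $K=\{V\le V_0+M'\}$.

For (iv), take $v^i$ orthogonal to $x^i$ with $|v^i|=\tau c_i\omega_i|x^i|$. Then
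\[
\Delta_j=\frac{h^2}8(\tau^2-1)\sum_i\omega_i^4|x^i|^2\sin^2(j\theta_i).
\]
For $\tau=1$ all errors vanish. For large $\tau$, (O3) shows that at least half of the indices in $B$ have a large error. Only indices $|j|<2^{k_{\max}}$ occur, so the required bounds on $\alpha$ hold on balls of a fixed radius around these velocities. On these balls the index $0$ is selected with probability bounded below.
\end{proof}

Write $\alpha_h(x)$ for the mean of $\alpha$ in a transition from $x$.

\begin{lemma}\label{lem:onesided}
Let $h\to h_*\in[1/d,1]$ strictly from one side, or let $h=h_*$. There are a Feller kernel $P_*$ on $\X$ and a continuous function $\alpha_*$ such that $\alpha_h\to\alpha_*$ and $P_hg\to P_*g$ for all bounded continuous $g$. Moreover, $m^{-1}\sum_{l=1}^mP_*^l\alpha_*\to\mu(\alpha_*)=\lim A(h)$ as $m\to\infty$. All these limits are uniform on compact subsets of $\X$.
\end{lemma}

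\begin{proof}
Let the starting point converge to $x\in\X$ along with $h$. There are finitely many tests. By \eqref{eq:testO} and \eqref{eq:testR}, each is a combination of terms $\dot\xi_i(s)\cdot\dot\xi_i(t)$ whose coefficients are nonzero analytic functions of $h$. Divide the test by $|h-h_*|^o$, where $o$ is the least order of vanishing of these coefficients at $h_*$. The quotient converges to a polynomial in $v$. (If $h=h_*$ we do not divide, and we disregard tests whose coefficients all vanish, since their outcome is fixed.)

We claim that this polynomial is not zero. We have
\[
\dot\xi_i(s)\cdot\dot\xi_i(t)=\sin s\sin t\,|\omega_ix^i|^2-\sin(s+t)\,\omega_ix^i\cdot v^i/c_i+\cos s\cos t\,|v^i/c_i|^2 .
\]
This is a nonconstant function of $v^i$ unless $\cos s=\cos t=0$. In that case it equals $\cos(s-t)|\omega_ix^i|^2\ne0$. This proves the claim for $r=1$. For \eqref{eq:testR}, a constant term has $|s-t|=(n-1)\theta_i/2\in\pi\mathbb Z$, so that $\sin(n\theta_i/2)\cos(s-t)=\sin(\theta_i/2)>0$. Thus constant terms are positive and cannot cancel each other. Nonconstant terms depend on different variables and cannot cancel either.

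It follows that, for almost every $v$, the signs of all tests are eventually constant. So the law of $(X,\alpha)$ converges weakly, to a limit depending only on $x$. Since the starting point was allowed to vary, the limits are continuous in $x$ and the convergence is uniform on compact sets.

The kernel $P_*$ leaves $\mu$ invariant. It satisfies Lemma~\ref{lem:stab}, whose proof does not depend on the outcomes of the tests. By part (i), no two invariant probability measures are mutually singular, so $\mu$ is the only one. By parts (ii) and (iii), for each $M$ there is a compact $K$ with $P_*V\le V+C-M\ind_{K^c}$, where $C$ does not depend on $M$. Hence the measures $m^{-1}\sum_{l=1}^mP_*^l(x_m,\cdot)$ are tight if the points $x_m$ stay in a compact set. Their limit points are invariant by the Feller property, so they converge to $\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DA}]
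It suffices to treat $(h_n)$, since $\log\hat h_n$ is an average of the $\log h_l$ in which each fixed term has vanishing weight. We prove $\limsup y_n\le\log\ell_+$. The lower bound is symmetric, with $1-\alpha$ in place of $\alpha$ and with the second event of Lemma~\ref{lem:stab}(iv).

Let $Y$ be the minimum of $1$ and the essential supremum of $\limsup y_n$. Suppose that $Y>\log\ell_+$, and put $D_n=(y_n-Y)/b_n$. Since $1/b_{n+1}-1/b_n\to0$, we have $D_{n+1}-D_n=\alpha_{n+1}-a+o(1)$ with a deterministic error. Throughout, $n$ is large, so $|D_{n+1}-D_n|\le1$. Let $P_\pm,\alpha_\pm$ be the limits from Lemma~\ref{lem:onesided} for the clipped step size as $y\to Y\pm$. By assumption, $\mu(\alpha_\pm)\le a-5c$ for some $c\in(0,1/10)$.

\emph{Step 1: a supermartingale.} We make the following choices in order.
\begin{itemize}
\item Take $\eps>0$ with $\eps\,\E(V(X)-V(x))^+\le c$ for all $x$ and $h$.
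\item Take $K_1$ from Lemma~\ref{lem:stab}(iii) with $M=2/\eps$.
\item Take $m$ with $m^{-1}\sum_{l=1}^mP_\pm^l\alpha_\pm\le a-4c$ on $K_1$. Put $g_\pm=m^{-1}\sum_{l=1}^m\sum_{j=0}^{l-1}P_\pm^j\alpha_\pm$. Then $0\le g_\pm\le m$ and $\alpha_\pm+P_\pm g_\pm-g_\pm=m^{-1}\sum_{l=1}^mP_\pm^l\alpha_\pm$.
\item Take $K_2\supseteq K_1$ from Lemma~\ref{lem:stab}(iii) with $M=(m+2)/\eps$. Let $M'$ be the larger of the two truncation levels.
\item Take $\eta\in(0,1)$ such that $\alpha_h+P_hg_\pm\le\alpha_\pm+P_\pm g_\pm+c$ on $K_2$ whenever $0<\pm(y-Y)\le\eta$. If $Y=1$, this also holds for all $y>Y$, because of the clipping.
\end{itemize}
Define $L_n=D_n+g_{\sgn D_n}(X_n)+\eps V(X_n)$, with $\sgn0=+$. Define the events $E_n=\{X_n\in K_2,\ |D_n|\le1\}$ and $E_n'=\{y_n>Y+\eta\}$, except that $E_n'=\emptyset$ if $Y=1$. By the definition of $Y$, almost surely $E_n'$ occurs only finitely often.

Bound $L_{n+1}-L_n$ from above by truncating the increment of $V$ at $-M'$. The bound is bounded below and has uniformly exponential tails, given the past $\mathcal F_n$. If $X_n\notin K_2$, its conditional mean is at most $1+m-(m+2)$. Now suppose that $X_n\in K_2$, that $y_n\ge Y-\eta$, and that neither $E_n$ nor $E_n'$ occurs. Then $D_{n+1}$ has the sign of $D_n$. The conditional mean is at most $-4c+c+c+o(1)$ if $X_n\in K_1$, and at most $1+c-2+o(1)$ otherwise. In all these cases it is at most $-c$.

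For sufficiently small $\chi>0$, the process
\[
\Psi_n=\exp\bigl(\chi\,(L_n+\eta/(2b_n))\bigr)
\]
therefore satisfies $\E[\Psi_{n+1}|\mathcal F_n]\le\Psi_n$ in these cases, and $\E[\Psi_{n+1}|\mathcal F_n]\le C\Psi_n$ always. If $X_n\in K_2$ and $y_n<Y-\eta$, then $\Psi_n\le Ce^{-\chi\eta/(2b_n)}$. Hence there is a summable deterministic sequence $e_n\ge0$ with
\begin{equation}\label{eq:super}
\E[\Psi_{n+1}|\mathcal F_n]\le\Psi_n+e_n\qquad\text{outside }E_n\cup E_n'.
\end{equation}

\emph{Step 2: $E_n$ occurs finitely often.} Put $\psi_n=\exp(\chi(-1+\eta/(2b_n)))$. This sequence eventually increases to infinity, and $\Psi_j\ge\psi_n$ on $E_j$ for $j\ge n$. Suppose that $E_n$ occurs. We apply Lemma~\ref{lem:stab}(iv) to $l$ consecutive transitions, using $a>1/2$. For a sufficiently large fixed $l$, it gives $\Psi_{n+l}\le\psi_n/4$ with conditional probability at least some $p_1>0$ independent of $n$.

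From time $n+l$ until the next occurrence of $E_j\cup E_j'$, the process $\Psi_j+\sum_{i\ge j}e_i$ is a nonnegative supermartingale. If $\Psi_{n+l}\le\psi_n/4$, the maximal inequality shows that it reaches $\psi_n$ with probability at most $1/2$. For fixed $n_1$, consider the event
\[
\Omega_{n_1}=\{E_j\text{ occurs finitely often}\}\cup\{E_j'\text{ occurs for some }j\ge n_1\}.
\]
We have shown that $\Pb(\Omega_{n_1}|\mathcal F_n)\ge p_1/2$ on $E_n$ for all large $n$. By L\'evy's zero--one law, $\Omega_{n_1}$ holds almost surely on the event that $E_n$ occurs infinitely often. Since $n_1$ is arbitrary and $E_j'$ occurs finitely often, that event is null.

\emph{Step 3: conclusion.} Apply supermartingale convergence to the stopped processes started at each deterministic time. By \eqref{eq:super} and Step 2, $\sup_n\Psi_n<\infty$ almost surely. As $D_n\le L_n$, this gives $\limsup y_n\le Y-\eta/2$ almost surely, contradicting the definition of $Y$.
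\end{proof}

\section{NUTS near resonance}\label{sec:res}

In this section $\mu=\gamma$, the original rules are used, and $d\to\infty$ with $d^{-1/4}2^{k_{\max}}\to\infty$. Any sequence of step sizes $h\asymp d^{-1/4}$ has a subsequence along which, for suitable integers $k$,
\begin{equation}\label{eq:regime}
\lambda\to\ell\in(0,\infty),\qquad 2^k\theta\to T\in[\pi,2\pi),\qquad \tfrac12\sqrt d\,(\pi-u_k)\to s\in[-\infty,\infty].
\end{equation}
The parameter $s$ matters only when $T=\pi$. It then gives the position inside the resonance.

\subsection{Acceptance statistic}

The normal limit of the energy error used below is classical \cite{Be}. The law of $TW$ also describes biased progressive index selection \cite[Proposition 2]{Gr}.

\begin{lemma}\label{lem:limit}
Under \eqref{eq:regime}, $A(h)\to\cA(\ell,T)$ if $T>\pi$, and $A(h)\to F(\ell,\max(s,0))$ if $T=\pi$. The function $F(\ell,\cdot)$ is continuous and strictly increasing on $[0,\infty]$, with $F(\ell,0)=\cA(\ell,\pi)$ and $F(\ell,\infty)=\cA(\ell,2\pi)$.
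\end{lemma}

\begin{proof}
By \eqref{eq:clt}, $\zeta$ converges in law to $\zeta_\infty\sim\mathrm N(-\ell\se(0),\mathrm{Id}_2)$. For a unit vector $\su$, put
\[
\varphi(\su)=\min\bigl(1,e^{-\ell\zeta_\infty\cdot(\su-\se(0))}\bigr).
\]
The variable $\ell\zeta_\infty\cdot(\se(2t)-\se(0))$ is normal with mean $2\ell^2\sin^2t$ and variance $4\ell^2\sin^2t$. Therefore
\begin{equation}\label{eq:point}
\E\,\varphi(\se(2t))=1-\rho(\ell|\sin t|).
\end{equation}
We have $u_{k-1}\to T/2<\pi$, and $|Z|/S\to0$ in probability. By Lemma~\ref{lem:uturn}(ii), (O2) applies with probability tending to one. If the procedure stops at $I_k$, then $B$ is the half of $I_k$ not containing $0$. A uniform index $j$ in that half is independent of $(x,v)$, and $|j|\theta$ converges in law to $TW$. For $T>\pi$, the procedure does stop at $I_k$, by Lemma~\ref{lem:uturn}(i). This proves the first claim.

Let $T=\pi$, and let $j_0$ be the midpoint of $I_k$. The vector $\se(2j_0\theta+\pi/2)$ converges in law to a uniform unit vector $\sn$, independent of $\zeta_\infty$. In the limit, the map $j\mapsto\se(2j\theta)$ sends the two halves of $I_k$ to the two semicircles on which $\sigma(\su)=\sgn(\su\cdot\sn)$ is constant. By \eqref{eq:testO}, $I_k$ passes both tests if and only if
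\[
d^{-1/2}S\cos(u_k/2)\ \ge\ \max_\pm\,\zeta\cdot\se(2j_0\theta\pm u_k/2).
\]
In the limit this reads $|\zeta_\infty\cdot\sn|\le s$, and equality has probability zero.

If $I_k$ fails, the limit of $\alpha$ is the average of $\varphi$ over the semicircle not containing $\se(0)$. If $I_k$ passes, then $B$ is a union of blocks of $2^k$ consecutive indices. Over each block, $\se(2j\theta)$ goes around the circle $1+o(1)$ times. Since the summand of $\alpha$ is a $\lambda|\zeta|$-Lipschitz function of $\se(2j\theta)$, the limit of $\alpha$ is then the average of $\varphi$ over the whole circle. The second average minus the first is the average of $\sigma(\su)\sigma(\se(0))\varphi(\su)$ over the circle. Hence
\[
\lim A(h)=\cA(\ell,\pi)+\E\bigl[\ind_{\{|\zeta_\infty\cdot\sn|\le s\}}\,\sigma(\su)\sigma(\se(0))\,\varphi(\su)\bigr].
\]
The law of $\zeta_\infty$ has density $e^{-\ell G\cdot\se(0)-\ell^2/2}$ with respect to that of $G$. Insert this density and rotate $\sn$ to a fixed position. The rotation turns $\se(0)$ into a uniform vector $\su'$, and we obtain \eqref{eq:F}. For $s=\infty$ the average is always over the whole circle. Since $2\pi W$ is uniform modulo $\pi$, this gives $F(\ell,\infty)=\cA(\ell,2\pi)$.

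Finally, use $\min(w,w')=\int_0^\infty\ind_{\{w>z\}}\ind_{\{w'>z\}}\,dz$. Given $G$, the expectation over $\su$ and $\su'$ in \eqref{eq:F} equals
\[
\int_0^\infty\Bigl(\E\bigl[\sigma(\su)\,\ind_{\{e^{-\ell G\cdot\su}>z\}}\bigm|G\bigr]\Bigr)^2dz .
\]
The inner expectation is continuous in $z$. It is nonzero at $z=1$ unless $G\cdot\sn=0$. So the integral is almost surely positive, and $F(\ell,\cdot)$ is continuous and strictly increasing.
\end{proof}

The next lemma controls the statistic between two resonances and bounds the size of the drop.

\begin{lemma}\label{lem:mono}
For $b>0$, the function $T\mapsto\cA(bT^2,T)$ on $[\pi,2\pi]$ has negative derivative wherever its value is at least $0.6$. For $a\in[0.6,1)$ we have $4/\pi\le\lambda_+/\lambda_-<4$.
\end{lemma}

\begin{proof}
Write $\lambda=bT^2$ and
\[
R=1-\cA(\lambda,T)=\frac4{T^2}\int_0^T\min(t,T-t)\,\rho(\lambda|\sin t|)\,dt .
\]
We first show that $R\le0.4$ implies $\lambda<1$. For $n\ge1$,
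\[
\E\cos(2nTW)=\frac{2\cos(nT)(1-\cos(nT))}{(nT)^2}\le\frac1{2\pi^2}.
\]
The series $|\sin t|=\frac2\pi-\frac4\pi\sum_{n\ge1}\frac{\cos(2nt)}{4n^2-1}$ then gives $\E|\sin(TW)|\ge\frac2\pi(1-\frac1{2\pi^2})>0.6$. By concavity, $\rho(\lambda|\sin t|)\ge\rho(\lambda)|\sin t|$. So $R\le0.4$ implies $\rho(\lambda)\le2/3<0.68<\rho(1)$. Thus $\lambda<1$, and hence $\rho(\lambda)\ge0.68\lambda$.

With $y=\lambda|\sin(TW)|$, differentiation gives
\[
T\,\frac{dR}{dT}=-2\,\E\bigl[\rho(y)-y\rho'(y)\bigr]+\frac4T\int_{T/2}^T\rho(\lambda|\sin t|)\,dt .
\]
Since $\rho'$ decreases, $\rho(y)-y\rho'(y)=\int_0^yz^2\rho'(z)\,dz\le y^2\rho(y)/3$. Also $\int_{T/2}^T|\sin t|\,dt=2+\cos(T/2)+\cos T\ge7/8$. If $R\le0.4$, it follows that
\[
T\,\frac{dR}{dT}\ \ge\ -\frac23\lambda^2R+\frac7{4\pi}\rho(\lambda)\ \ge\ -0.27\lambda+0.37\lambda\ >\ 0 .
\]
This proves the first claim. With $b=\lambda_-/\pi^2$ it yields $\cA(4\lambda_-,2\pi)<a$, that is, $\lambda_+<4\lambda_-$.

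For the lower bound, let $w$ be uniform on $(0,1)$. Put $Y_1=\frac4\pi\sin(\pi w/2)$ and $Y_2=\sin(\pi\sqrt w/2)$. These variables have the laws of $\frac4\pi|\sin(2\pi W)|$ and $|\sin(\pi W)|$, and both have mean $8/\pi^2$. The ratio $Y_1/Y_2$ increases in $w$, because $t\cot t$ is positive and decreasing on $(0,\pi/2)$. So $Y_1-Y_2$ has mean zero and changes sign once, from negative to positive, while $\rho'(\lambda Y_2)$ decreases in $w$. By concavity,
\[
\E\rho(\lambda Y_1)-\E\rho(\lambda Y_2)\le\lambda\,\E\bigl[\rho'(\lambda Y_2)(Y_1-Y_2)\bigr]\le0 .
\]
Thus $\cA(4\lambda/\pi,2\pi)\ge\cA(\lambda,\pi)$ for all $\lambda$, and $\lambda_+\ge4\lambda_-/\pi$.
\end{proof}

\subsection{Orbit selection}

\begin{lemma}\label{lem:loop}
Assume \eqref{eq:regime} with $T=\pi$ and $0<s<\infty$. Let $x\sim\gamma$, or let $x$ be any point with $||x|^2-d|\le\sqrt d$. Put $k_*=3k+1$ if $s<2\ell/\pi$, and $k_*=2k+1$ otherwise. Then
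\[
\liminf\Pb\bigl(\cN\ge2^{\min(k_*,k_{\max})}-1\bigr)>0 .
\]
If $s\ne2\ell/\pi$, then also $\cN\le2^{\min(k_*,k_{\max})}-1$ almost surely for large $d$.
\end{lemma}

\begin{proof}
Put $\eps=\pi-u_k\sim2s/\sqrt d$, so that $0<\eps<\theta/2$ for large $d$. Call a level $j$ \emph{open} if $u_j$ modulo $2\pi$ lies in $(0,\pi-\eps]$. The levels $1,\dots,k$ are open. The recursion $u_{j+1}=2u_j+\theta$ gives, modulo $2\pi$,
\[
u_{k+l}\equiv u_l-2^l\eps=2^l(\theta-\eps)-\theta\qquad(l\ge1).
\]
For $1\le l\le k$ the right side lies in $(0,u_k]$, so these levels are open too. In particular $u_{2k}\equiv\pi-(2^k+1)\eps$, and one more doubling gives
\[
u_{2k+1}\equiv(1-\beta_d)\,\theta,\qquad
\beta_d=\frac{2(2^k+1)\eps}\theta\sim\frac{2\pi\eps}{\theta^2}\ \longrightarrow\ \beta=\frac{\pi s}{2\ell}.
\]
If $\beta>1$, then $\sin u_{2k+1}<0$. If $\beta<1$, we continue:
\[
u_{2k+1+l}\equiv\bigl(2^l(2-\beta_d)-1\bigr)\theta\qquad(l\ge0).
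\]
For $l\le k-1$ the right side is positive and at most $(1-\beta/2)\pi+o(1)$, so these levels are open. For $l=k$ it tends to $(2-\beta)\pi\in(\pi,2\pi)$, so $\sin u_{3k+1}<0$.

Thus all levels $1,\dots,k_*-1$ are open, and $\sin u_{k_*}<0$ if $\beta\ne1$. The upper bound follows from Lemma~\ref{lem:uturn}(i) and (O1).

On the event $|Z|<S\sin(\eps/2)$, no orbit of an open level has the U-turn property, by Lemma~\ref{lem:uturn}(ii). So (O2) gives the lower bound on this event. Finally, $d^{-1/2}S\sin(\eps/2)\to s>0$ in probability. For both kinds of starting point, $\zeta=Z/\sqrt d$ converges along subsequences to a nondegenerate normal vector. The probability of the event is therefore bounded below.
\end{proof}

\section{Cost of Self-Tuned NUTS: Proofs of the Main Results}\label{sec:proofs}

In both theorems, Lemma~\ref{lem:extreme} gives $h_\pm\asymp d^{-1/4}$. Also $h_-\le h_+$, since every step size belongs to one of the two sets defining $h_\pm$. Theorem~\ref{thm:DA} with $\ell_\pm=h_\pm\pm1/d$ shows that, for large $d$, almost surely $\hat h_n\in\cT_d$ for all large $n$.

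It remains to locate $\cT_d$ and compute the cost. By definition, there are step sizes $h'$ and $h''$, depending on $d$, with
\begin{equation}\label{eq:squeeze}
A(h')\le a+1/d,\qquad A(h'')\ge a-1/d,\qquad \cT_d\subseteq[h'-3/d,\ h''+3/d].
\end{equation}
To prove uniform bounds, it suffices to show that every sequence of admissible dimensions, step sizes and starting points has a subsequence along which such bounds hold. We pass to subsequences freely.

\subsection{The canonical Gaussian measure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:mono} gives the bounds on $\lambda_+/\lambda_-$. Lemma~\ref{lem:limit} gives
\[
F(\lambda_-,2\lambda_-/\pi)>a>F(\lambda_+,2\lambda_+/\pi).
\]
By continuity of \eqref{eq:F}, the three sets $\mathcal L_p$ are open and nonempty. Part (i) was shown above.

Let $\Lambda_d\to\Lambda\in K$. In \eqref{eq:regime} we may assume $k=k_d-i$ for a fixed $i\in\mathbb Z$, and then $\ell=4^i\Lambda T^2/\pi^2$. By Lemma~\ref{lem:limit}, the limits of $A(h)$ trace out the following pieces, in the order of increasing step size:
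\begin{itemize}
\item the $i$-th \emph{drop} $F(4^i\Lambda,s)$, with $s$ running from $\infty$ to $0$, which goes from $\cA(4^i\Lambda,2\pi)$ to $\cA(4^i\Lambda,\pi)$;
\item the $i$-th \emph{arc} $\cA(4^i\Lambda T^2/\pi^2,T)$, with $T$ running from $\pi$ to $2\pi$, which ends where the next drop begins.
\end{itemize}
These pieces form a continuous curve from the value $1$ to the value $0$. By Lemmas~\ref{lem:limit} and~\ref{lem:mono}, the curve is strictly decreasing wherever its value is at least $0.6$. So it crosses the level $a$ at exactly one point.

The limiting position of a sequence of step sizes on the curve is monotone in the step sizes. It is unaffected by changes of size $O(1/d)$, since these change $\sqrt d\,u_k$ by $O(d^{-1/4})$. In \eqref{eq:squeeze}, the position of $h'$ is at or after the crossing, and that of $h''$ is at or before it. Hence every sequence $h\in\cT_d$ has the crossing as its limiting position.

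If $\Lambda\in(\lambda_+,4\lambda_-)$, then $\cA(\Lambda/4,\pi)>a>\cA(\Lambda,2\pi)$. The crossing lies inside the arc $i=-1$, so $k=k_d+1$ and $T\in(\pi,2\pi)$. By Lemma~\ref{lem:uturn}, (O1) and (O2), $\cN\le2^k-1$ almost surely, with equality with probability tending to one. Since $2^{k_d}\asymp d^{1/4}$, this proves the case $p=1/4$.

If $\Lambda\in(\lambda_-,\lambda_+)$, then $\cA(\Lambda,2\pi)>a>\cA(\Lambda,\pi)$. The crossing lies inside the drop $i=0$. So \eqref{eq:regime} holds with $k=k_d$, $\ell=\Lambda$, $T=\pi$, and the unique $s\in(0,\infty)$ satisfying $F(\Lambda,s)=a$. We have $s<2\Lambda/\pi$ for $\Lambda\in\mathcal L_{3/4}$, and $s>2\Lambda/\pi$ for $\Lambda\in\mathcal L_{1/2}$. Lemma~\ref{lem:loop} now gives the remaining cases of (ii), and also (iii).
\end{proof}

\subsection{The revised rules}

\begin{proof}[Proof of Theorem~\ref{thm:revised}]
\emph{Step 1: choice of the target.} The mean U-turn diagnostic of the target, in the sense of \cite{Ob}, is asymptotically proportional to
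\[
f(t)=\sin t+\frac{\sin(\omega t)+\sin(2\omega t)}{30\,\omega}.
\]
As $\omega\to0$, $f$ converges to $\sin t+t/10$ in $C^1$ on bounded intervals. The limit has exactly two positive zeros, $t_1\in(3.49,3.51)$ and $t_2\in(5.67,5.69)$, and both are simple. Moreover, $f(t)\ge t/30-1$ for $0\le t\le1/\omega$. For small $\omega$, the function $f$ therefore has exactly two zeros $T_1<T_2$ in $(0,1/\omega]$. They depend continuously on $\omega$ and tend to $t_1,t_2$. On this interval $f$ is negative exactly between them, and $f'(T_2)>0$.

By the intermediate value theorem, there are arbitrarily small $\omega$ such that $2^{j_*}\omega T_2=2\pi/7$ for some integer $j_*\ge1$. We take such an $\omega$. For $1\le j\le j_*$ we have $2^jT_2\in(T_2,1/\omega]$. For $j\ge j_*$, the angle $2^j\omega T_2$ cycles through $2\pi/7,4\pi/7,8\pi/7$ modulo $2\pi$. The numerator in $f(2^jT_2)$ is then at least $\sin(2\pi/7)-\sin(\pi/7)>0.3$. Hence, for small $\omega$,
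\begin{equation}\label{eq:positive}
\inf_{j\ge1}f(2^jT_2)>0 .
\end{equation}

\emph{Step 2: the tests.} Let $h\asymp d^{-1/4}$. By \eqref{eq:id}, a test \eqref{eq:testR} on $n$ indices differs by at most $2\omega^{-1}\sum_i|Z_i|$ from
\[
\sum_i\kappa_i(n)S_i,\qquad\text{where}\quad \kappa_i(n)=\frac{c_i^2}{\omega_i}\Bigl(\sin\bigl((n-\tfrac12)\theta_i\bigr)+\sin(\theta_i/2)\Bigr).
\]
By \eqref{eq:clt}, these tests divided by $d_1$ equal $f_h(n)+O_{\Pb}(d^{-1/2})$, uniformly over all intervals, where
\begin{equation}\label{eq:fh}
f_h(n)=\sum_i\kappa_i(n)\,d_i/d_1=f(nh)+O(h+nh^3).
\end{equation}
The constants here may depend on $\omega$. An orbit of level $j$ is tested with $n=2^j$ and $n=2^{j-1}+1$. If $2^kh\to T_2$, the formula for $\kappa_i$ also gives
\begin{equation}\label{eq:slope}
\partial_hf_h(2^k)=2^k\bigl(f'(T_2)+o(1)\bigr),\qquad f_h(2^k+1)-f_h(2^k)=h\bigl(f'(T_2)+o(1)\bigr).
\end{equation}
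In this case we put $z(h)=\sqrt d\,f_h(2^k)$.

\emph{Step 3: the statistic.} Define
\[
\cR(\ell)=1-\cA(\ell,2\pi)=\frac1\pi\int_0^\pi\rho(\ell\sin t)\,dt,\qquad
\mathcal Q(\ell,T)=\frac2{T^2}\int_0^T(T-t)\,\rho(\ell|\sin t|)\,dt .
\]
Let $\lambda\to\ell\in(0,\bar\lambda]$ and $2^kh\to T\in[T_1,2T_1)$. By \eqref{eq:short} and \eqref{eq:fh}, (O2) applies with probability tending to one. The terms $i=2,3$ in \eqref{eq:energy} change $A$ by $O(\omega^2)$. Without them, $1-\min(1,e^{-\Delta_j})$ is a nonnegative $\pi$-periodic Lipschitz function of $j\theta$, whose limiting mean is given by \eqref{eq:point}. Up to errors $O(\omega)$ with absolute constants, the limit points of $1-A(h)$ are therefore as follows.
\begin{itemize}
\item[(a)] Suppose $T\in(T_1,T_2)$, or $T=T_2$ and $z(h)\to-\infty$. Then $B=I_k\setminus\{0\}$ with probability tending to one, and the limit is $\mathcal Q(\ell,T)$.
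\item[(b)] Suppose $T\in(T_2,2T_1)$, or $T=T_2$ and $z(h)\to\infty$. By \eqref{eq:fh} and \eqref{eq:slope}, all tests performed with $nh\le1/\omega$ are positive with probability tending to one. So $B$ spans a time of at least $1/\omega-o(1)$, and the limit is $\cR(\ell)$.
\item[(c)] Suppose $T\in[T_1,T_2]$. Then $B\cup\{0\}$ is a union of blocks, each spanning between one and two periods. The limit points lie between $(\pi/T)\,\cR(\ell)$ and $2\cR(\ell)$.
\end{itemize}

\emph{Step 4: choice of the dimensions.} The function $t\mapsto\rho(\ell|\sin t|)-\cR(\ell)$ is even, $\pi$-periodic, of mean zero, and strictly increasing on $[0,\pi/2]$. Its twice iterated integral from $0$ is therefore $\pi$-periodic and negative outside $\pi\mathbb Z$. This means that $\mathcal Q(\ell,T)<\cR(\ell)$ for $T\in(\pi,2\pi)$.

Concavity of $\rho$ gives $0.43\,\ell\le\cR(\ell)\le0.51\,\ell$ for $\ell\le1$. Since $\cR(\lambda_+)=0.2$, we get $0.39<\lambda_+<0.47$. By compactness we can fix $\lambda_+<\Lambda'<\Lambda''<0.47$, independently of $\omega$, such that
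\[
\max_{T\in[t_1,t_2]}\mathcal Q\bigl(\Lambda''T^2/t_2^2,\,T\bigr)\ <\ 0.2\ <\ \cR(\Lambda').
\]
Let $\mathcal D$ be the set of $d$ for which $T_2^2\sqrt{d_1}/(8\cdot4^{m})\in[\Lambda',\Lambda'']$ for some integer $m=m_d$. Its logarithmic density is $\log_4(\Lambda''/\Lambda')>0$.

\emph{Step 5: the tuned interval.} Let $d\to\infty$ in $\mathcal D$ with $T_2^2\sqrt{d_1}/(8\cdot4^m)\to\Lambda$, and consider step sizes with $2^mh\to\tau\in(0,\infty)$. Then $\ell=\Lambda\tau^2/T_2^2$. The strict inequalities below have margins independent of $\omega$. We take $\omega$ small enough that the errors do not affect them.
\begin{itemize}
\item If $\tau\le T_1$, then $\ell\le0.181$. By (b) and (c), $\limsup(1-A)<0.2$, since $2\cR(\ell)\le0.185$.
\item If $T_1<\tau<T_2$, or if $\tau=T_2$ and $z(h)\to-\infty$, then $\limsup(1-A)<0.2$ by (a).
\item If $\tau>T_2$, or if $\tau=T_2$ and $z(h)\to\infty$, then $\liminf(1-A)>0.2$. For $\ell>\bar\lambda$ this follows from Lemma~\ref{lem:extreme}. In case (b) it follows from $\ell\ge\Lambda'$. Otherwise $T\in[T_1,T_2]$ and $\tau\ge2T$. Then $\ell\ge0.16\,T$, and (c) applies with $(\pi/T)\,\cR(\ell)\ge0.21$.
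\end{itemize}
By \eqref{eq:slope}, $z(h)$ is increasing on the step sizes with $\tau=T_2$, and it changes by $o(1)$ when $h$ changes by $O(1/d)$. So \eqref{eq:squeeze} implies that $2^mh\to T_2$ and $z(h)=O(1)$ for $h\in\cT_d$. Then \eqref{eq:fh} and $f'(T_2)>0$ give $2^mh=T_2+O(h)$.

\emph{Step 6: the cost.} Let $h\in\cT_d$. All tests with $n=2^m$ are positive on the event
\[
d_1f_h(2^m)+\sum_i\kappa_i(2^m)(S_i-d_i)\ >\ 2\omega^{-1}\sum_i|Z_i| .
\]
Here $d_1f_h(2^m)=O(\sqrt d)$ and $\kappa_1(2^m)\to\sin T_2\ne0$. The limit law in \eqref{eq:clt} has full support, so the probability of this event is bounded below.

The other relevant tests are all positive with probability tending to one. For $n\le2^{m-1}+1$ this follows from \eqref{eq:short}, \eqref{eq:fh} and $T_2/2<T_1$. For $n=2^m+1$ it follows from \eqref{eq:slope}, since $h\sqrt d\to\infty$. For $n\in\{2^{m+j},2^{m+j}+1\}$ with $j\ge1$, we have
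\[
f_h(n)=f(2^jT_2)+O(2^jh).
\]
By \eqref{eq:positive}, this is bounded below by a positive constant as long as $2^jh$ is at most a small constant. By (O2), with probability bounded below, $\cN$ is at least a constant times $\min(2^m/h,2^{k_{\max}})$. Since $2^m/h\asymp d^{1/2}$, this proves the lower bound.

Finally, $0.9\,T_2\in(T_1,T_2)$. By (a), the step size $0.9h$ gives $\cN=2^m-1$ with probability tending to one.
\end{proof}

\end{document}
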